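# False Alarms as Model Collapse in High-Dimensional Sequential Change Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the false alarm behavior of the window-limited CuSum procedure that plugs in the sample mean and sample covariance of the last $n$ observations. The dimension $p$ satisfies $p/n\to\gamma\in(0,1)$, and the threshold $b$ is much larger than $n^2$ but subexponential in $n$. In this regime the average run length was known only to be at least $e^b$. We show that it is asymptotic to $\sqrt{\kappa(\gamma)b}\,e^b$ for an explicit function $\kappa$, and that the run length is asymptotically exponential. The extra factor has a structural cause. Before a false alarm, the data imitate a Gaussian model that is repeatedly refitted to its own output. Such a model collapses, so the CuSum statistic rises along a parabola instead of a line. We find the exact rate of collapse, both for the determinant of the fitted covariance and for every interior quantile of its spectrum.

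## I. Introduction

Consider a stream of independent vectors in $\mathbb R^p$ whose law changes at an unknown time from $\mathcal N(0,I)$ to an unknown $\mathcal N(\mu,\Sigma)$. The window-limited CuSum (WLCuSum) procedure of Xie, Moustakides and Xie [2] fits a Gaussian to the last $n$ observations. It scores the next observation by its log-likelihood ratio under that fit, and stops when Page's statistic [3] reaches a threshold $b$.

Such a procedure is judged by its detection delay and by its average run length (ARL) when there is no change. Malinas, Song, Robinson and Hero [1] study WLCuSum when $p/n\to\gamma$ and $n=o(\sqrt b)$, and express the delay through a normalized Kullback–Leibler divergence. For the run length, [1] and [2] give only the inequality $\mathsf{ARL}\ge e^b$. It holds for every estimator and does not involve the dimension. We ask how long the procedure actually runs, and what the data look like when it stops by mistake.

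We answer both questions for the maximum likelihood estimators, which are the benchmark in [1]. There are two main results.

1. If each observation is drawn from the Gaussian fitted to the preceding $n$, the determinant of the fitted covariance decays like $e^{-\kappa(\gamma)t}$. We compute $\kappa$ and the decay rates across the spectrum.
2. A false alarm is an episode of this collapse lasting about $2\sqrt{b/\kappa(\gamma)}$ steps, and $\mathsf{ARL}\sim\sqrt{\kappa(\gamma)b}\,e^b$.

The proofs are in the appendices and use no result of [1].

## II. The Window-Limited CuSum Procedure

Label the first window $x_{1-n},\dots,x_0$, and let $\mathcal F_t$ be generated by the observations up to time $t$. For $t\ge0$ put
$$
\hat\mu_t=\frac1n\sum_{t-n<i\le t}x_i,\qquad \hat\Sigma_t=\frac1n\sum_{t-n<i\le t}(x_i-\hat\mu_t)(x_i-\hat\mu_t)^\top .
$$
The eigenvalues of $\hat\Sigma_t$ are $\lambda_1(\hat\Sigma_t)\ge\dots\ge\lambda_p(\hat\Sigma_t)$. The score of $x_t$ is the log-likelihood ratio of $\mathcal N(\hat\mu_{t-1},\hat\Sigma_{t-1})$ to $\mathcal N(0,I)$:
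$$
\ell_t=-\tfrac12\log\det\hat\Sigma_{t-1}-\tfrac12\chi_t+\tfrac12\|x_t\|^2,\qquad \chi_t=(x_t-\hat\mu_{t-1})^\top\hat\Sigma_{t-1}^{-1}(x_t-\hat\mu_{t-1}). \tag{1}
$$
Set $Y_0=0$ and
$$
Y_t=(Y_{t-1}+\ell_t)^+,\qquad \tau=\inf\{t\ge1:Y_t\ge b\}.
$$
Let $\mathbb P_\infty$ be the law under which all observations are independent and standard normal. Counting the first window, as in [1], $\mathsf{ARL}=n+\mathbb E_\infty\tau$.

## III. Run Lengths and the Feedback Law

Let $S_t=\ell_1+\dots+\ell_t$ and $N=\inf\{t\ge1:S_t\ge b\}$.

**Definition III.1 (Feedback law).** Under $\mathbb Q$, the first window is i.i.d. standard normal, and $x_t\sim\mathcal N(\hat\mu_{t-1},\hat\Sigma_{t-1})$ given $\mathcal F_{t-1}$ for every $t\ge1$.

Then $d\mathbb Q/d\mathbb P_\infty=e^{S_t}$ on $\mathcal F_t$, so
$$
\mathbb P_\infty(B,\ N<\infty)=e^{-b}\,\mathbb E_{\mathbb Q}[e^{b-S_N};\,B,\ N<\infty],\qquad B\in\mathcal F_N. \tag{2}
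$$
This use of nonanticipating estimates goes back to Robbins and Siegmund [4]. The closest earlier work is that of Lorden and Pollak [5], who treat fixed-dimensional examples with a growing estimation sample. There the estimates converge under $\mathbb Q$ to a nondegenerate parameter, and $S_t$ is eventually close to a random walk. The ARL of their Shiryaev–Roberts rule is therefore asymptotic to a constant times $e^b$.

With a sliding window, $\mathbb Q$ instead exhibits *model collapse* [6]. Gaussian collapse has been quantified when the whole sample is replaced at each generation [7], [8]. The determinant is then a product of independent chi-square variables, as in Newman's computation of Lyapunov exponents [9]. Overlapping windows destroy this independence.

We realize $\mathbb Q$ by the linear recursion
$$
x_t=\sum_{k=1}^n a_{t,k}\,x_{t-k},\qquad a_t\overset{\text{i.i.d.}}{\sim}\mathcal N\Big(\tfrac1n\mathbf 1,\ \tfrac1n\big(I-\tfrac1n\mathbf 1\mathbf 1^\top\big)\Big), \tag{3}
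$$
with coefficients independent of the first window. They satisfy
$$
\mathbf 1^\top a_t=1,\qquad \mathbb E\,a_ta_t^\top=I/n. \tag{4}
$$
The top growth rate of related random recurrences is studied in [10], [11]. Here we need the sum of a positive fraction of all the rates.

## IV. High-Dimensional Asymptotics of False Alarms

Let $p=p_n$ and $b=b_n$. We use two assumptions.

**[Aspect($\gamma$)]** $p/n\to\gamma\in(0,1)$.

**[Thresh]** $n=o(\sqrt b)$ and $\log b=o(n)$.

The restriction $\gamma<1$ makes the sample covariance invertible. The first half of [Thresh] is the hypothesis of [1]. The second half excludes only run lengths that are doubly exponential in $n$.

### A. The Rate of Collapse

**Definition IV.1 (Collapse rate).** For $y>0$ and $0<s<1$, let
$$
\sigma(y)=\frac{e^y-1}{y},\qquad F(y)=\log\sigma(y)+\frac1{\sigma(y)}-1,\qquad \kappa(s)=\max_{y>0}\{sy-F(y)\}.
$$

The derivative $F'=(1-1/\sigma)(\log\sigma)'$ increases strictly from $0$ to $1$. The maximizer $y(s)$ is thus the unique positive solution of
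$$
\Big(1-\frac{y}{e^y-1}\Big)\Big(\frac{e^y}{e^y-1}-\frac1y\Big)=s .
$$
Moreover $\kappa(s)>0$ and $\kappa'(s)=y(s)$. We abbreviate $\kappa=\kappa(\gamma)$.

**Theorem IV.2.** *Assume* [Aspect($\gamma$)]. *There are $C<\infty$ and $\varepsilon_n\to0$ such that, for all large $n$ and all $t\ge0$,*
$$
\mathbb E_{\mathbb Q}\det\hat\Sigma_t\le e^{-(\kappa-\varepsilon_n)t+Cn},\qquad \mathbb E_{\mathbb Q}(\det\hat\Sigma_t)^{-1/4}\le e^{(\kappa+\varepsilon_n)t/4+Cn}. \tag{5}
$$
*Moreover, fix $\varepsilon>0$ and $s\in(0,\gamma)$. There are $c,C'>0$ such that, for all large $n$ and each $t\ge C'n$, with $\mathbb Q$-probability at least $1-e^{-ct}$,*
$$
\Big|\frac1t\log\det\hat\Sigma_t+\kappa\Big|\le\varepsilon,\qquad \Big|\frac nt\log\lambda_{\lceil sn\rceil}(\hat\Sigma_t)+y(s)\Big|\le\varepsilon. \tag{6}
$$

Replacing the whole window at once gives the rate $\gamma+(1-\gamma)\log(1-\gamma)$ per observation. At $\gamma=1/2$ this is about $0.15$, whereas $\kappa(1/2)\approx0.53$. As $\gamma\to0$ we have $\kappa(\gamma)\sim2\gamma^2$, so the sliding window collapses four times as fast.

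### B. The Run Length and the Shape of a False Alarm

By (1) and Theorem IV.2, the scores under $\mathbb Q$ grow like $\kappa t/2$. This suggests that $S_t$ crosses $b$ near time $T$ with steps of size $h$, where
$$
T=2\sqrt{b/\kappa},\qquad h=\kappa T/2=\sqrt{\kappa b}.
$$
Formula (2) is dominated by paths that land within $O(1)$ of the threshold. Their probability tends to zero, so a local limit estimate is needed.

**Proposition IV.3.** *Assume* [Aspect($\gamma$)] *and* [Thresh]. *For every $\varepsilon>0$,*
$$
h\,\mathbb E_{\mathbb Q}\,e^{b-S_N}\to1,\qquad h\,\mathbb E_{\mathbb Q}\big[e^{b-S_N};\,|N-T|>\varepsilon T\big]\to0 .
$$

The proof shows that the Wishart randomness of the first window alone spreads $S_t$ smoothly over many multiples of $h$.

**Theorem IV.4.** *Assume* [Aspect($\gamma$)] *and* [Thresh]. *Then*
$$
\mathsf{ARL}=(1+o(1))\sqrt{\kappa(\gamma)\,b}\;e^b,
$$
*and under $\mathbb P_\infty$ the ratio $\tau/\mathsf{ARL}$ converges in law to a standard exponential variable.*

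*Furthermore, let $J$ be the last time before $\tau$ at which $Y_t=0$. In $\mathbb P_\infty$-probability,*
$$
\frac{\tau-J}{T}\to1,\qquad \frac1b\max_{0\le t<\tau-J}\Big|Y_{J+t}-\frac{\kappa t^2}{4}\Big|\to0,
$$
*and, for every $s\in(0,\gamma)$,*
$$
\frac{\log\det\hat\Sigma_\tau}{\sqrt b}\to-2\sqrt\kappa,\qquad \frac{n\log\lambda_{\lceil sn\rceil}(\hat\Sigma_\tau)}{\sqrt b}\to-\frac{2y(s)}{\sqrt\kappa}.
$$

Thus the bound $e^b$ is too small by a factor that tends to infinity. It is nevertheless correct on the logarithmic scale. This supplies the upper bound needed to turn a first-order delay advantage over the sample estimators at equal thresholds, as in [1], into an advantage at equal run lengths.

At a false alarm, all but $o(p)$ eigenvalues of the fitted covariance tend to zero. The window therefore looks unlike a sample from any of the well-conditioned post-change laws considered in [1].

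## V. Conclusion

For WLCuSum with the sample mean and covariance, we obtained the exact asymptotic run length in the proportional regime and traced false alarms to model collapse. The same function $\kappa$ gives the rate of collapse, the duration of the final excursion, and the constant in the ARL. The argument uses the affine equivariance of the sample estimators. It does not cover the nonlinear shrinkage estimator recommended in [1], and we leave its exact run length open.

## Appendix A: Proof of Theorem IV.2

In Appendices A–C, probabilities and expectations refer to $\mathbb Q$. Throughout, $n$ is large, and $c,C$ are positive constants independent of $n,t,b$.

Write $y=y(\gamma)$, $\sigma=\sigma(y)$, $d=p+1$ and $z_t=(1,x_t^\top)^\top$. By (4), the vectors $z_t$ also obey (3). For a set $I$ of $d$ times, let $D(I)=(\det[z_i:i\in I])^2$. We set $D=0$ when an index is repeated. The Cauchy–Binet formula gives
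$$
n^d\det\hat\Sigma_t=\sum_{I\subset(t-n,t]}D(I). \tag{7}
$$
Let $m=\lceil n^{3/4}\rceil$. For a multiple $u$ of $m$, *block $j$ at time $u$* is the interval $(u-jm,\,u-(j-1)m]$.

**Step 1: the upper bound.** Let $K=\lceil n/m\rceil+1$, and put $z_i=0$ for $i\le-n$. Let $G_{u,j}$ be the sum of $z_iz_i^\top$ over block $j$ at time $u$. Define
$$
\eta=\frac{(1+1/n)^m}{n},\quad \omega=e^{y/K},\quad \frac1\theta=m\eta\sum_{i=1}^K\omega^i,\quad w_j=m\theta\eta\sum_{i=1}^{K+1-j}\omega^i .
$$
Then $\theta\to1/\sigma$, $w_1=1$, $w_{K+1}=0$, and $w_{j+1}+m\theta\eta=w_j/\omega$. Put
$$
\Phi_u=\det\sum_{j\le K}w_jG_{u,j},\qquad A=\sum_{j\le K}w_{j+1}G_{u,j},\qquad B=\sum_{j\le K}G_{u,j},
$$
so that $\Phi_{u+m}=\det(A+G_{u+m,1})$.

Each $D(I)$ is a quadratic form in its latest vector $z_i$. By (4), its expectation given $\mathcal F_{i-1}$ is obtained by replacing $i$ with $i-k$, for $k$ uniform on $\{1,\dots,n\}$. Repeat this until all indices are at most $u$. Each index in $(u,u+m]$ performs a backward random walk, and walks that collide contribute zero. These are the ancestral lines of the seed-bank model of [12].

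One walk ends at a given site with probability at most $\eta$, as follows by summing over its possible sets of intermediate sites. Hence $k$ walks end on a given $k$-set without collision with probability at most $k!\,\eta^k$. Write $\det(A+vB)=\sum_kc_kv^k$. Expanding this determinant and $\Phi_{u+m}$ by Cauchy–Binet gives
$$
\mathbb E[\Phi_{u+m}\mid\mathcal F_u]\le\sum_{k\le m}\binom mk k!\,\eta^kc_k .
$$
Since $(m\theta)^{m-k}/(m-k)!\le e^{m\theta}$ and $m!\le e\sqrt m\,(m/e)^m$,
$$
\frac{m!}{(m-k)!}\le e\sqrt m\,e^{m(\theta-1-\log\theta)}(m\theta)^k .
$$
Also $\det(A+m\theta\eta B)=\omega^{-d}\Phi_u$. Therefore
$$
\mathbb E[\Phi_{u+m}\mid\mathcal F_u]\le e^{m(F(y)-\gamma y+o(1))}\Phi_u=e^{-m(\kappa+o(1))}\Phi_u,
$$
where the $o(1)$ is deterministic and independent of $u$.

Initially $\mathbb E\Phi_0\le n^d\,\mathbb E\det\hat\Sigma_0\le n^d$. Since $c(K+1-j)/K\le w_j\le1$, every $D(I)$ appears in $\Phi_u$ with weight at least $\prod_{j\le K}w_j^m\ge e^{-Cn}$. The window at time $t$ lies in the $K$ blocks at time $m\lceil t/m\rceil$. With (7), this proves the first inequality in (5).

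**Step 2: the lower bound.** Now let $K=\lfloor n/m\rfloor-1$. The $K$ blocks at time $u$ then lie in the window at every time in $[u,u+m]$.

Put $\rho=1-1/\sigma$. Choose integers $q_1,\dots,q_K$ such that, uniformly in $j$,
$$
\sum_jjq_j=d,\qquad q_j=(1+o(1))\frac{\rho m}{K\sigma}e^{yj/K}.
$$
Real solutions exist because $\rho\,\sigma^{-1}\int_0^1ve^{yv}dv=F'(y)=\gamma$. They have order $n^{1/2}$. Round them down, and restore the constraint by adding at most $K$ to $q_K$ and at most one to another $q_j$. As $K=O(n^{1/4})$, the asymptotics are preserved.

Let $k_j=q_j+\dots+q_K$, $k_{K+1}=0$, and $r=k_1=(\rho+o(1))m$. Then $\sum_jk_j=d$. Let $Z_u$ be the sum of $D(I)$ over all sets $I$ with exactly $k_j$ indices in block $j$ at time $u$, for every $j\le K$.

Let $H$ range over the sets of size $d-r$ with $k_{j+1}$ indices in block $j$ at time $u$. Define
$$
Z(H)=\sum_{R\subset(u,u+m]}D(H\cup R),\qquad M(H)=\sum_{R\subset(u-Km,u]}D(H\cup R),
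$$
where $|R|=r$ in both sums. Then $Z_{u+m}=\sum_HZ(H)$. Counting the decompositions $I=H\cup R$ of each set in $Z_u$ gives
$$
\sum_HM(H)\ge Z_u\prod_j\binom{k_j}{q_j}=Z_u\,\frac{r!}{\prod_jq_j!}. \tag{8}
$$

Fix $H$ and condition on $\mathcal F_u$. Let $g_H$ be the Gram determinant of $(z_i)_{i\in H}$, which is positive almost surely. Let $\zeta_i\in\mathbb R^r$ be the component of $z_i$ orthogonal to these vectors. Then
$$
Z(H)=g_H\det\sum_{u<i\le u+m}\zeta_i\zeta_i^\top,\qquad M(H)=g_H\det(EE^\top),
$$
where $E$ has columns $\zeta_i$, $u-Km<i\le u$.

Adding points to a sample increases its centered scatter matrix. Hence each new $\zeta_i$ is conditionally Gaussian with covariance at least
$$
C_H=\tfrac1nE\big(I-\tfrac1{Km}\mathbf 1\mathbf 1^\top\big)E^\top .
$$
The columns of $E$ indexed by $H$ vanish, so the projection of $\mathbf 1$ on the row space of $E$ has squared norm at most $Km-1$. The matrix determinant lemma gives $\det C_H\ge n^{-r-1}\det(EE^\top)$.

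We use Anderson's inequality [13]: translating a centered Gaussian vector, or increasing its covariance, cannot increase the probability of a symmetric convex set. For $A\succeq0$, the function $\zeta\mapsto\det(A+\zeta\zeta^\top)$ has symmetric convex sublevel sets. Replace the new $\zeta_i$ one at a time, from last to first, by independent $\mathcal N(0,C_H)$ vectors. Each replacement makes the determinant stochastically smaller. By the Wishart determinant formula, $Z(H)/M(H)$ therefore stochastically dominates
$$
n^{-r-1}\prod_{i=0}^{r-1}\chi^2_{m-i},
$$
with independent factors.

Apply Jensen's inequality to $v\mapsto v^{-1/4}$ with weights proportional to $M(H)$. A similar convexity argument is used for permanent estimators in [14]. By (8) and $\mathbb E(\chi^2_\nu)^{-1/4}\le(\nu-2)^{-1/4}$,
$$
\mathbb E\big[(Z_{u+m}/Z_u)^{-1/4}\mid\mathcal F_u\big]\le\Lambda^{-1/4},\qquad \Lambda=n^{-r-1}\frac{r!}{\prod_jq_j!}\prod_{i=0}^{r-1}(m-i-2).
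$$
Since $K\log n=o(m)$, Stirling's formula gives
$$
\frac{r!}{\prod_jq_j!}=K^re^{m(\rho\log\sigma-\gamma y+o(1))},\qquad \prod_{i<r}(m-i-2)=m^re^{m((1-\rho)\log\sigma-\rho+o(1))}.
$$
As $Km/n\to1$, we obtain $m^{-1}\log\Lambda\to F(y)-\gamma y=-\kappa$.

A single term of $Z_0$ has the law of $d\prod_{i=1}^p\chi^2_i$, so $\mathbb EZ_0^{-1/4}\le n^{-d/4}e^{Cn}$. By (7), $n^d\det\hat\Sigma_t\ge Z_{m\lfloor t/m\rfloor}$. Iteration proves the second inequality in (5).

**Step 3: eigenvalues.** Markov's inequality and (5) give the first bound in (6).

By (3), any $k$ coordinates follow the feedback law in dimension $k$. The product $\lambda_1\cdots\lambda_k$ is at least any one principal $k\times k$ minor of $\hat\Sigma_t$. It is at most the sum of these minors, of which there are at most $2^n$. Hence, if $k/n\to s$, this product satisfies (5) with $\kappa(s)$ in place of $\kappa$.

Apply this at $s-\delta$, $s$ and $s+\delta$. By monotonicity, $\log\lambda_{\lceil sn\rceil}$ lies between the averages of $\log\lambda_i$ over the two intervening ranges of indices. Since $\kappa'(s)=y(s)$, a sufficiently small fixed $\delta$ gives the second bound in (6). ∎

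## Appendix B: Concentration of Energy in Few Directions

By (4), $\mathbb E[\|x_{t+1}\|^2\mid\mathcal F_t]$ equals the window average
$$
e_t=\frac1n\sum_{t-n<i\le t}\|x_i\|^2 .
$$
In particular $\mathbb E\|x_t\|^2=p$. Also, $\sum_{k=1}^n(n-k+1)\|x_{t+1-k}\|^2$ is a nonnegative martingale with mean at most $n^2p$. The sum of its values at $t$ and $t-\lceil n/2\rceil$ is at least $n^2e_t/2$. The maximal inequality gives
$$
\sup_{t\ge n}e_t=O_{\mathbb Q}(p). \tag{9}
$$

The next lemma shows that the energy survives the collapse and gathers in few directions.

**Lemma B.1.** *Under* [Aspect($\gamma$)] *and* [Thresh],
$$
\frac{1}{nT^2}\Big\|\sum_{1\le t\le T/2}x_tx_t^\top\Big\|_F^2\to\infty\quad\text{in probability.}
$$

*Proof.* **Step 1: few directions.** Let $t_*=\lceil\sqrt{nT}\rceil$, so that $n\ll t_*\ll T$. By (6) and a diagonal argument, there are $k_n=o(n)$ with $\lambda_{k_n}(\hat\Sigma_{t_*})\to0$ in probability. Let $P$ project onto the span of $\hat\mu_{t_*}$ and the top $k_n$ eigenvectors.

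The window average of $\|(I-P)x_i\|^2$ at time $t_*$ is $o_{\mathbb Q}(p)$. Given $\mathcal F_{t_*}$, the expectation of each later term is the average of the expectations of the preceding $n$ terms. It therefore never exceeds $(1+1/n)^n$ times the initial average. Hence
$$
\sum_{t_*<t\le T/2}\|(I-P)x_t\|^2=o_{\mathbb Q}(pT). \tag{10}
$$

**Step 2: survival.** Expand $x_t$ backward using (3). Its coefficient vector $w\in\mathbb R^n$ starts at $(1,0,\dots,0)$ and evolves by
$$
w\mapsto(w_2,\dots,w_n,0)+w_1a,
$$
with a fresh copy $a$ of $a_1$ at each step. After $t$ steps, $x_t=\sum_kw_kx_{1-k}$. Thus $\|x_t\|^2$ is $\|w\|^2$ times an independent $\chi^2_p$ variable.

Put $R=\|w\|^2$, $L=\sum_k\frac knw_k$ and $U=\sum_k\frac knw_k^2$. Since $\sum_kw_k=1$, we have $R\ge1/n$. The conditional mean increments satisfy
$$
\mathbb E\Delta R=\frac{2w_1(1-w_1)}n,\qquad \mathbb E\Delta L=\frac{(n+1)w_1}{2n}-\frac1n,
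$$
$$
\mathbb E\Delta U\ge\frac{w_1^2}2-2|w_1|\sqrt{R/n}-\frac Rn\ge\frac{w_1^2}4-\frac{5R}n .
$$
Consequently $\tilde R=R-4L/(n+1)$ satisfies
$$
\mathbb E\Delta\tilde R=\frac4{n(n+1)}-\frac{2w_1^2}n,\qquad \operatorname{Var}\Delta\tilde R\le\frac{Cw_1^2R}{n}. \tag{11}
$$
The variance bound uses $\operatorname{Cov}a\preceq I/n$ and $\operatorname{Var}\|a\|^2\le2/n$.

Fix a small $\varepsilon>0$ and take $n\ge\varepsilon^{-2}$. In the rest of this proof, constants do not depend on $\varepsilon$. We have
$$
|\tilde R-R|\le4\sqrt{R/n}\le2\sqrt\varepsilon\,(R+\varepsilon).
$$
Start from any state and put $\varrho=R_0+\varepsilon$. Run the chain for $j\le\varepsilon n^2$ steps, stopping early if $R>\varrho/\sqrt\varepsilon$.

By (11), the stopped chain has $\mathbb ER\le C\varrho$ at every step. Early stopping thus has probability at most $C\sqrt\varepsilon$. Since $0\le U\le R$, summing the inequality for $\Delta U$ gives
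$$
\mathbb E\sum w_1^2\le C\varrho(1+\varepsilon n)\le C\varrho\varepsilon n .
$$
The accumulated negative drift in (11) therefore has mean at most $C\varepsilon\varrho$, and the martingale part has variance at most $C\sqrt\varepsilon\varrho^2$. With probability at least $1-C\sqrt\varepsilon$,
$$
\tilde R_j\ge\tilde R_0+\frac{4j}{n(n+1)}-\frac\varrho4 .
$$
This implies $R_j\ge\varepsilon/4$ if either $R_0=1$ or $j=\lfloor\varepsilon n^2\rfloor$. Apply it to all $t$ steps when $t\le\varepsilon n^2$, and to the last $\lfloor\varepsilon n^2\rfloor$ steps otherwise. We obtain
$$
\sup_t\mathbb Q\big(\|x_t\|^2<\varepsilon p/8\big)\le C\sqrt\varepsilon+o(1).
$$

**Step 3: conclusion.** With probability at least $1-C\sqrt\varepsilon-o(1)$, at least half of the times in $(t_*,T/2]$ have $\|x_t\|^2\ge\varepsilon p/8$. By (10), with the same probability bound, $\sum_{1\le t\le T/2}\|Px_t\|^2\ge c\varepsilon pT$. The squared Frobenius norm in the lemma is then at least $(c\varepsilon pT)^2/(k_n+1)$. Since $k_n=o(n)$ and $\varepsilon$ is arbitrary, the lemma follows. ∎

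## Appendix C: Proof of Proposition IV.3

Call an event *negligible* if its probability is at most $e^{-cn}$. By [Thresh], this is smaller than every fixed power of $1/T$. Let $X$ be the first window, viewed as a $p\times n$ matrix, and let $V=XX^\top$.

**Step 1: pathwise bounds.** Let $t_0$ be a sufficiently large fixed integer multiple of $n$. For each fixed $\varepsilon>0$, the following hold outside a negligible event:
$$
\big|\ell_t-\tfrac12\|x_t\|^2-\tfrac12\kappa t\big|\le\varepsilon T\quad(1\le t\le2T), \tag{12}
$$
$$
\ell_t\ge\kappa t/4\quad(t\ge t_0), \tag{13}
$$
$$
\|V\|\le5n,\qquad \sum_{1\le t\le t_0}\|x_t\|^2\le Cn^2. \tag{14}
$$
Bounds (12) and (13) follow from (1), (5) and a union bound, because $\chi_t\sim\chi_p^2$ under $\mathbb Q$.

The first part of (14) is the usual Gaussian norm bound. For the second, split $[1,t_0]$ into boundedly many intervals of length at most $\delta n$. On each interval, (3) reads $X''=X''\Gamma_1+X'\Gamma_2$, where $X''$ contains the new vectors and $X'$ is the preceding window. Each $\Gamma_i$ has independent Gaussian columns with covariance at most $I/n$ and mean entries in $[0,1/n]$. For small fixed $\delta$, a net argument gives $\|\Gamma_1\|\le1/2$ and $\|\Gamma_2\|\le C$ outside a negligible event. Thus $\|X''\|_F\le C\|X'\|_F$, and (14) follows.

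By (12) and (14), $t_0<N\le(1+\varepsilon)T$ outside a negligible event, for every fixed $\varepsilon>0$. By (13), the terms $e^{b-S_t}$ with $t>N$ then sum to at most $e^{-cn}$. Hence
$$
\mathbb Ee^{b-S_N}=\sum_{t_0\le t\le2T}\mathbb E[e^{b-S_t};S_t\ge b]+o(1/T). \tag{15}
$$

Let $\psi(v)=(1+v^2)^{-1}$. On (13), $|S_t-S_{t'}|\ge\frac\kappa8|t-t'|\max(t,t')$ for $t,t'\ge t_0$. Comparing each $S_t$ with the one closest to $v$ shows that, for all real $v$ and all $A\ge1$,
$$
\sum_{t\ge t_0}\psi\Big(\frac{v-S_t}t\Big)\le C,\qquad \sum_{t\ge T/4}\psi\Big(\frac{v-S_t}{AT}\Big)\le CA. \tag{16}
$$

**Step 2: smoothing by the first window.** Let $\mathcal G$ be generated by $V^{-1/2}X$ and all the $a_t$. The Wishart matrix $V$ is independent of $\mathcal G$. By linearity of (3), the vectors $\tilde x_t=V^{-1/2}x_t$ are $\mathcal G$-measurable. By affine invariance, so are the $\chi_t$. With $Q_t=\sum_{i=1}^t\tilde x_i\tilde x_i^\top$, formula (1) gives
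$$
S_t=\tfrac12\operatorname{tr}(VQ_t)-\tfrac t2\log\det V+(\text{a }\mathcal G\text{-measurable term}). \tag{17}
$$

Condition on $\mathcal G$, and work in a basis where $Q_t=\operatorname{diag}(\alpha_1\le\dots\le\alpha_p)$. Bartlett's decomposition [15] states that $V_{ii}=\xi_i+\xi_i'$ and $\det V=\prod_i\xi_i$, where $\xi_i\sim\chi^2_{n-i+1}$ and $\xi_i'\sim\chi^2_{i-1}$ are all independent. Let $f_t$ be the conditional density of $S_t$.

We use the following observation twice. Suppose $S$ has the law of $\lambda\xi$ plus an independent variable. Suppose $\xi$ is centered with bounded variance, and its density satisfies $|g^{(j)}|\le C\psi$, where $j=0$ or $1$. Since $\psi(v)\le C\,\mathbb E\psi(v-\xi)$, the density $f$ of $S$ satisfies
$$
|f^{(j)}(v)|\le C\lambda^{-j-1}\,\mathbb E\psi\big((v-S)/\lambda\big).
$$

*A bound on the density.* The beta variables $\xi_i/V_{ii}$ are independent of one another and of the $V_{ii}$. For $i\ge3$, their logarithms have log-concave densities and variances of order $i/n^2$. Thus $-\frac12\sum_{i\ge3}\log(\xi_i/V_{ii})$ is log-concave with variance of order one. After centering, its density is at most $Ce^{-c|v|}$. By (17),
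$$
f_t(v)\le\frac Ct\,\mathbb E\Big[\psi\Big(\frac{v-S_t}t\Big)\Bigm|\mathcal G\Big]. \tag{18}
$$

*A bound on the derivative.* By (17), $S_t$ also contains the independent summand $\frac12\sum_{i>p/2}\alpha_i\xi_i'$, whose variance is at least $cn\|Q_t\|_F^2$. The norm $\|Q_t\|_F$ increases with $t$. By Lemma B.1 and $\|V\|\le5n$, there are numbers $A=A_n\to\infty$ and events $\mathcal H\in\mathcal G$ with $\mathbb Q(\mathcal H)\to1$ on which this variance exceeds $(AT)^2$ for all $t\ge T/2$.

Gamma laws are self-decomposable [16]: for $0<c\le1$, a $\chi^2_\nu$ variable has the law of $c\chi^2_\nu$ plus an independent variable. On $\mathcal H$, the conditional law of $S_t$ therefore has a convolution factor $AT\xi$. Here $\xi$ is a centered, unit-variance combination of independent chi-square variables, each with at least $20$ degrees of freedom.

The product formula for its characteristic function $\phi$ gives
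$$
|\phi(v)|\le(1+v^2/10)^{-5},\qquad |(\log\phi)'(v)|\le|v|,\qquad |(\log\phi)''(v)|\le1 .
$$
Hence $v\phi(v)$ and its second derivative have bounded $L^1$ norms. Fourier inversion shows that the density of $\xi$ satisfies $|g'|\le C\psi$. So on $\mathcal H$, for $t\ge T/2$,
$$
|f_t'(v)|\le\frac C{(AT)^2}\,\mathbb E\Big[\psi\Big(\frac{v-S_t}{AT}\Big)\Bigm|\mathcal G\Big]. \tag{19}
$$

**Step 3: early crossings.** Fix $\varepsilon>0$. For a small $\delta>0$, let $t_1$ be the first $t\ge t_0$ with $n\operatorname{tr}Q_t\ge\delta b$. This time is $\mathcal G$-measurable.

If $\delta$ is small enough, then (12), applied with a smaller tolerance, and $\|V\|\le5n$ give $S_t<b$ whenever $t_0\le t<t_1$ and $t\le(1-\varepsilon)T$. By (16) and (18),
$$
\sum_{t_0\le t\le(1-\varepsilon)T}\mathbb E[e^{b-S_t};S_t\ge b]\le C\,\mathbb E[t_1^{-1};t_1\le T]+o(1/T).
$$
Since $n\,\mathbb E\operatorname{tr}Q_t=\mathbb E\sum_{i=1}^t\|x_i\|^2=pt$, we have $\mathbb Q(t_1\le t)\le pt/(\delta b)$. Summation by parts yields
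$$
\mathbb E[t_1^{-1};t_1\le T]\le\frac{Cn}{T^2}\Big(1+\log\frac Tn\Big)=o(1/T).
$$
Together with the upper bound on $N$ from Step 1, this proves the second assertion of the proposition. It also removes the terms $t<T/2$ from (15).

**Step 4: the renewal density is locally constant.** Define
$$
u(v)=\sum_{T/2\le t\le2T}\mathbb E[\mathbf 1_{\mathcal H}f_t(v)].
$$
By (16) and (18), the same sum with $\mathcal H^c$ in place of $\mathcal H$ is $o(1/T)$, uniformly in $v$. By (16) and (19), $\sup|u'|\le C/(AT^2)=o(T^{-2})$. Thus (15) becomes
$$
\mathbb Ee^{b-S_N}=\int_0^\infty e^{-v}u(b+v)\,dv+o(1/T)=u(b)+o(1/T). \tag{20}
$$
For each fixed integer $M$, integrating $u$ over $[b,b+Mh]$ also gives
$$
Mh\,u(b)=\mathbb E\big[\mathbf 1_{\mathcal H}\,\#\{t\in[T/2,2T]:b\le S_t\le b+Mh\}\big]+o(1). \tag{21}
$$

**Step 5: its value.** By (12) and $\sum_{1\le t\le2T}\|x_t\|^2=O_{\mathbb Q}(pT)$, we have $N/T\to1$ in probability.

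Conditional Gaussianity gives $\mathbb E[\|x_t\|^4\mid\mathcal F_{t-1}]\le3e_{t-1}^2$. By Markov's inequality and (16), the probability that some $t\in[T/2,2T]$ satisfies both
$$
e_{t-1}\le\delta T\qquad\text{and}\qquad\|x_t\|^2>\varepsilon(T+|S_{t-1}-b|)
$$
is at most $C\delta^2/\varepsilon^2$. By (9), for every fixed $\delta>0$ the first condition holds at all these times with probability tending to one. Hence, for every $\varepsilon>0$, with probability tending to one the second condition holds at none of them.

At $t=N$, this and (12) give $b-S_{N-1}\le\ell_N\le CT+\frac\varepsilon2(b-S_{N-1})$. So $b-S_{N-1}=O_{\mathbb Q}(T)$. Inductively, $\ell_t/h\to1$ in probability for $t=N,\dots,N+M+2$.

The count in (21) is therefore within $2$ of $M$ with probability tending to one. It is at most $CM$ on (13), and at most $2T$ always. Dividing (21) by $M$, and letting first $n$ and then $M$ tend to infinity, gives $hu(b)\to1$. With (20), the proposition follows. ∎

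## Appendix D: Proof of Theorem IV.4

**Step 1: the start of an excursion.** Let $\beta=\mathbb E_\infty e^{\ell_1/2}=\mathbb E_{\mathbb Q}e^{-\ell_1/2}$. Under $\mathbb Q$, the statistic $\chi_1$ has the $\chi^2_p$ law. Under $\mathbb P_\infty$, it has Hotelling's law $(n+1)\chi_p^2/\chi^2_{n-p}$, with independent numerator and denominator [15].

The event $G=\{\chi_1>(1+\gamma/2)p\}$ therefore satisfies $\mathbb Q(G)+\mathbb P_\infty(G^c)\le e^{-cn}$. By Cauchy–Schwarz,
$$
\beta\le\sqrt{\mathbb Q(G)}+\sqrt{\mathbb P_\infty(G^c)}\le e^{-c'n}.
$$
Markov's inequality, and the maximal inequality for the $\mathbb Q$-supermartingale $(e^{-S_t/2})_{t\ge1}$, give
$$
\mathbb P_\infty(\ell_1>0)\le\beta,\qquad \mathbb Q(S_t\le0\text{ for some }t\ge1)\le\beta. \tag{22}
$$

For $j\ge0$, let $A_j$ be the event that the sums $\ell_{j+1}+\dots+\ell_t$, $t>j$, reach $b$ before becoming nonpositive. By stationarity, (2), (22) and Proposition IV.3,
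$$
\pi:=\mathbb P_\infty(A_j)=(1+o(1))\,e^{-b}/h. \tag{23}
$$
The maximal inequality also gives $\mathbb P_\infty(A_j\mid\mathcal F_j)\le e^{-b}$.

**Step 2: a lower bound on the run length.** Let $B_0\subset A_0$ belong to $\mathcal F_N$, and let $B_j$ be its shift by $j$. This event depends only on $x_{j-n+1},x_{j-n+2},\dots$, so it is independent of $\{\tau>j-n\}$. Since $J=j$ implies $\tau>j-n$,
$$
\mathbb P_\infty(B_J)\le\sum_{j\ge0}\mathbb P_\infty(\tau>j-n)\,\mathbb P_\infty(B_0)=\mathsf{ARL}\cdot\mathbb P_\infty(B_0). \tag{24}
$$
Step 3 shows that $\tau$ is finite almost surely, and $A_J$ then occurs by definition. Thus $\pi\,\mathsf{ARL}\ge1$.

**Step 3: an upper bound.** Put $k=\lceil2T\rceil$. For $j\ge k$, let $A_j'$ be the event that $A_j$ is completed within $k$ steps and that $\ell_i\le0$ for all $j-k<i\le j$. By (2), (22) and the conditional bound above,
$$
\mathbb P_\infty(A_j')\ge\pi-e^{-b}\mathbb Q(N>k)-e^{-b}k\beta=(1-o(1))\pi .
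$$
If $j<j'\le j+k$, then $A_j'$ and $A_{j'}'$ are disjoint, because they require opposite signs of $\ell_{j+1}$. If $j'>j+k$, then $A_j'\in\mathcal F_{j'}$, so $\mathbb P_\infty(A_j'\cap A_{j'}')\le\pi e^{-b}$.

Divide the observations into consecutive stretches of length $M=\lceil e^{b/2}\rceil$. Each stretch determines $M-O(T)$ of the events $A_j'$. By Bonferroni's inequality, at least one of them occurs with probability at least $(1-o(1))M\pi$. Any of them forces an alarm by the end of the stretch, and different stretches are independent.

It follows that $\pi(n+\tau)$ is stochastically dominated by rescaled geometric variables that converge in law and in mean to a standard exponential. By Step 2, its mean is at least one. Under a monotone coupling, the difference therefore tends to zero in $L^1$. With (23), this proves the formula for the ARL and the exponential limit.

**Step 4: the final excursion.** By (2), (24) and the formula just proved,
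$$
\mathbb P_\infty(B_J)\le(1+o(1))\,h\,\mathbb E_{\mathbb Q}[e^{b-S_N};B_0].
$$
The right side tends to zero when $B_0$ is the intersection of $A_0$ with any of the following events:

- $|N-T|>\varepsilon T$, by Proposition IV.3;
- (12) fails at some time up to $\min(N,2T)$, which is negligible;
- (6) fails at some time in $[T/2,N]$, which is negligible by Theorem IV.2.

The first and third give the limits for $\tau-J$, the determinant and the eigenvalues. The first and second give, uniformly for $t<\tau-J$,
$$
Y_{J+t}=\frac{\kappa t^2}4+\frac12\sum_{i=1}^t\|x_{J+i}\|^2+o_{\mathbb P_\infty}(b).
$$
At $t=\tau-J-1$, the left side is below $b$, while $\kappa t^2/4=b+o_{\mathbb P_\infty}(b)$. The sum is nonnegative and increasing in $t$, so it is $o_{\mathbb P_\infty}(b)$ throughout. This proves the parabolic limit. ∎
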